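# QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

# PIVOT COUNTS FOR DANTZIG'S VARIANT AND THE WOLFE-MARKOWITZ PATH

Markowitz (1956), and Wolfe (1959) in the long form of his method, solve a convex quadratic program by following its minimizer as a parameter in the objective changes. Dantzig (1961) proposed to lower the objective directly, always bringing in the variable with the most negative reduced gradient. He proved that his variant is finite, and expected it to be faster. When there are no equations, it is the nonnegative least squares algorithm of Lawson and Hanson (1974).

Both approaches are now known to be exponential in the worst case. For parametric methods this was shown by Murty (1978), by Fathi (1979) for symmetric positive definite matrices, and by Mairal and Yu (2012) for the lasso. For the Lawson-Hanson algorithm it was shown by Disser and Mosis (2026). On the positive side, Han, Zhang and Pang (2023) bound Dantzig's pivots by quantities that depend on the vectors of the problem as well as its matrix. Fujishige, Kitahara and Végh (2022) bound closely related methods by a polynomial in the dimensions and a circuit imbalance measure. These results do not say which approach is faster, or by how much.

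We answer this question in terms of the condition number. Let the matrix $C$ of the quadratic form be positive definite, of order $n$ and condition number $\kappa$, and let the optimum have $k$ positive components.

**The direct method.** If the constraints are $x\ge0$, Dantzig's algorithm stops within $4\kappa k$ cycles, whatever the linear term and the starting basis. This is sharp up to the constant. With the added equation $\sum x_j=1$ the bound is $8\kappa k+1$. We also give a bound for nonnegative least squares of any rank.

**The parametric method.** Under either set of constraints, the path can have $2^{\lfloor\varepsilon^2n/10\rfloor}$ pieces although $C$ is within $\varepsilon\le\frac12$ of the identity. For the constraints $x\ge0$, this holds for every positive parametric direction fixed in advance.

**The reverse separation.** For the constraints $x\ge0$ and $2\le\kappa\le2^{n/3}$, Dantzig's algorithm can need $\Omega(n\kappa/\log^{11}\kappa)$ cycles on a problem that the parametric method solves in at most $n$ pivots.

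The one-step inequalities behind the first result are familiar from greedy sparse approximation; see Shalev-Shwartz, Srebro and Zhang (2010). Zhang (2011) obtained a bound of order $k\kappa\log\kappa$ for orthogonal matching pursuit, which never drops a variable. Axiotis and Sviridenko (2021) reached sparsity of order $k\kappa$ with a different algorithm. Our counting argument allows variables to drop and loses no logarithm.

## PRELIMINARIES:

We write $|\cdot|$ for the Euclidean norm and its operator norm, $e$ for a vector of ones, and $u_+$ for $\max(u,0)$. Arithmetic is exact.

PROBLEM: *Find $x\ge0$ and* Min $Q(x)$ *satisfying*

$$(1)\qquad Ax=b,\qquad Q(x)=\tfrac12x^TCx+c^Tx,$$

*where $A$ is $m\times n$ of rank $m$, and $C$ is symmetric.*

Except in Theorem 2, $C$ is positive definite with least eigenvalue $\mu$ and greatest eigenvalue $\kappa\mu$. We call (1) the *nonnegative problem* if $m=0$, and the *portfolio problem* if its only equation is $e^Tx=1$.

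**Complementary Solutions.** Put $y=Cx+c-A^T\pi$. A complementary solution consists of a feasible $x$, multipliers $\pi$, and a set $S$ of *basic* indices, such that $A_S$ has rank $m$, $y_S=0$, and $x_j=0$ outside $S$. For every feasible $z$ we then have Dantzig's identity

$$(2)\qquad Q(z)-Q(x)=\sum_{j\notin S}y_jz_j+\tfrac12(z-x)^TC(z-x).$$

**Increasing a Nonbasic Variable.** For $s\notin S$, let $v$ minimize $v^TCv$ subject to $Av=0$, $v_s=1$, and $v_j=0$ outside $S\cup\{s\}$. By the Lagrange conditions for $v$, the multipliers can be adjusted so that $y_S$ stays zero as $x$ moves along $v$. Since $Av=0$, this motion satisfies

$$(3)\qquad \frac{dQ}{dx_s}=y_s,\qquad \frac{dy_s}{dx_s}=v^TCv.$$

Let $L$ be an upper bound for $v^TCv$ over all $S$ and $s$. Comparing $v$ with a vector that uses only $m$ of the basic columns, we may take

$$(4)\qquad L=\begin{cases}\max_jC_{jj}\le\kappa\mu&\text{(nonnegative problem)},\\[2pt] \max_{i,j}(C_{ii}+C_{jj}-2C_{ij})\le2\kappa\mu&\text{(portfolio problem)},\\[2pt] \kappa\mu\max_{B,s}\bigl(1+|A_B^{-1}A_s|^2\bigr)&\text{(in general)},\end{cases}$$

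where $B$ runs over the bases of $A$.

## THE DIRECT ALGORITHM:

In this notation Dantzig's method is as follows.

STEP 1. Start from a complementary solution. The *standard start* is a vertex with $|S|=m$. For the nonnegative problem this is $x=0$.

STEP 2. If $y\ge0$, stop. Otherwise choose $s$ with $y_s=\min_jy_j$, and put $\lambda=-y_s$.

STEP 3. Move along $v$. If $y_s$ reaches zero, add $s$ to $S$ and return to Step 2. If a basic variable $x_r$ blocks the motion earlier, delete $r$ from $S$. If $A_S$ still has rank $m$, repeat Step 3. If it does not, add $s$ to $S$, reset $\pi$ without moving $x$, and return to Step 2.

Ties may be broken arbitrarily. A passage from Step 2 back to Step 2 is a *cycle*. It is *full* if $y_s$ reaches zero during the motion, and *short* if it ends by loss of rank. In the nonnegative problem every cycle is full.

A cycle with $j$ deletions takes $j+1$ pivots in Dantzig's tableau. From the standard start there are no more deletions than cycles, so there are at most twice as many pivots as cycles.

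By (3), the inequality $y_s\le-\lambda+Lx_s$ holds throughout the motion, however many variables drop. Hence a full cycle from $x$ to $x'$ gives

$$(5)\qquad Q(x)-Q(x')\ge\frac{\lambda^2}{2L}.$$

The following lemma converts this decrease into a count that does not depend on the sizes of the data.

LEMMA: *Let $a_1,\dots,a_k$, $\mu$ and $L$ be positive, and put*

$$\Gamma(\lambda)=\sum_{j=1}^k\bigl(\lambda a_j-\tfrac12\mu a_j^2\bigr)_+ .$$

*Suppose that $G_1>G_1'\ge G_2>G_2'\ge\dots\ge G_t>G_t'\ge0$, and that for some positive numbers $\lambda_i$,*

$$G_i\le\Gamma(\lambda_i),\qquad G_i-G_i'\ge\lambda_i^2/(2L).$$

*Then $t\le4Lk/\mu$.*

PROOF: The function $\Gamma$ is continuous, and where it is positive it increases strictly to infinity. Let $\Lambda(g)$ be its inverse for $g>0$. On the interval $(G_i',G_i)$ we have $\Lambda\le\lambda_i$, so the integral of $\Lambda^{-2}$ over that interval is at least $1/(2L)$. The intervals are disjoint. Therefore

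$$\frac t{2L}\le\int_0^\infty\frac{dg}{\Lambda(g)^2}=\int_0^\infty\frac{\Gamma'(\lambda)}{\lambda^2}\,d\lambda=\sum_{j=1}^ka_j\int_{\mu a_j/2}^\infty\frac{d\lambda}{\lambda^2}=\frac{2k}{\mu}.\qquad\blacksquare$$

THEOREM 1: *Let $C$ be positive definite, and let the optimum of (1) have $k$ positive components. From any start, the direct algorithm performs at most $4Lk/\mu$ full cycles. Moreover:*

*(a) The nonnegative problem is solved in at most $4Lk/\mu\le4\kappa k$ cycles.*

*(b) The portfolio problem is solved in at most $4Lk/\mu+1\le8\kappa k+1$ cycles.*

*(c) If every $m$ columns of $A$ are independent, all but at most $4Lk/\mu$ cycles end at vertices of the feasible set.*

PROOF: Let $z$ be the optimum, and let $a_1,\dots,a_k$ be its positive components. At the beginning of a cycle put $G=Q(x)-Q(z)$. Since $y_j\ge-\lambda$, and $x_j=0$ outside $S$, identity (2) gives

$$(6)\qquad G\le\sum_{j\notin S}\bigl(\lambda z_j-\tfrac12\mu z_j^2\bigr)\le\Gamma(\lambda).$$

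No cycle increases $Q$. By the Lemma, at most $4Lk/\mu$ cycles satisfy (5). (If $k=0$, then (6) gives $G=0$ and none does.) This proves the first assertion and (a).

Under the hypothesis of (c), rank is lost only when $m-1$ indices remain. A short cycle then ends with a basis of $A$, which proves (c).

In the portfolio problem a short cycle ends with $x_s=1$. By (3), its decrease is at least $\lambda\theta-\frac12L\theta^2$ for every $\theta\in[0,1]$. If $\lambda\le L$, the cycle satisfies (5) and has been counted already. If $\lambda>L$, the decrease is at least $\lambda-L/2$, which exceeds $L/2$. But $G\le\lambda$ by (6), because $e^Tz=1$. The remaining gap is thus at most $L/2$, and this case cannot occur again. ∎

Only the diagonal of $C$ is needed to bound $L$ in (a) and (b), since $L\le4\max_jC_{jj}$. A large eigenvalue due to a common factor in a covariance matrix therefore costs nothing.

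**Sharpness.** Take variables $x_0,\dots,x_h$ and

$$Q=\frac{x_0^2}{16h}-\frac34x_0+\sum_{j=1}^h\Bigl(\frac12x_j^2+\frac{x_0x_j}{4h}-x_j\Bigr).$$

The optimum is $x_0=6h$, with all other variables zero. From the origin, the algorithm first introduces every one of $x_1,\dots,x_h$, because each has $y_j=-1$ while $y_0\ge-\frac34$. The two eigenvalues other than $1$ have product $1/(16h)$ and sum at most $9/8$, so $\kappa\le21h$. A sum of $k$ independent copies needs at least $\kappa k/21$ cycles.

**Semi-Definite Forms.** In regression there are often more variables than observations. The least eigenvalue can then be replaced by a quantity that is always positive.

THEOREM 2: *Consider the nonnegative problem with $Q(x)=\frac12|Dx-f|^2$, where $D$ has rank $R\ge1$. Let $L$ be the greatest squared length of a column of $D$. Let $\mu$ be the least eigenvalue among the nonsingular principal submatrices of $D^TD$. From $x=0$, the direct algorithm stops within $64(LR/\mu)^2$ cycles for every $f$. If the optimum is unique and has $k$ positive components, it stops within $4Lk/\mu$ cycles.*

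PROOF: At a complementary solution the residual is orthogonal to the basic columns but not to the entering one. So the columns in $S\cup\{s\}$ are always independent, the algorithm is well defined, and (5) holds. It is finite because $S$ determines $x$.

We first prove a form of Hoffman's (1952) error bound. Given $x\ge0$, choose an optimum $z$ for which $d=z-x$ has least $\ell_1$ norm. Say that $g$ *conforms* to $d$ if each nonzero $g_j$ has the sign of $d_j$. No nonzero $g$ with $Dg=0$ conforms to $d$, since subtracting a small multiple of it from $z$ would give a nearer optimum. Hence the vectors $g$ that conform to $d$ and satisfy $Dg=Dd$ form a bounded polyhedron. Its vertices use independent columns, and $d$ is a convex combination of them. Thus

$$(7)\qquad \mu|d|^2\le|Dd|^2,\qquad \sum_j|d_j|\le\sqrt{R/\mu}\,|Dd|.$$

If the optimum is unique, then (2) and (7) give (6) with one fixed $z$, and the Lemma proves the last assertion.

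In general, put $K=LR/\mu$. By (2) and (7),

$$G\le\lambda\sqrt{R/\mu}\,|Dd|-\tfrac12|Dd|^2\le\lambda^2R/(2\mu).$$

The decrease $\Delta$ in a cycle therefore satisfies $\Delta\ge G/K$.

Next we bound the distance moved in a cycle from $x$ to $x'$. Let $q(\theta)$ be the value of $v^TCv$ when $x_s=\theta$, for $0\le\theta\le\Theta=x_s'$. It is nondecreasing, because $S$ shrinks. By (3), Chebyshev's integral inequality and the Cauchy-Schwarz inequality,

$$\Delta=\int_0^\Theta\theta q\,d\theta\ge\frac\Theta2\int_0^\Theta q\,d\theta\ge\frac12\Bigl(\int_0^\Theta\sqrt q\,d\theta\Bigr)^2\ge\frac12|D(x'-x)|^2\ge\frac\mu2|x'-x|^2 .$$

Hence $|x'-x|\le\sqrt{2K/\mu}\;\Delta/\sqrt G$.

Now let $z$ be the point at which the algorithm stops. It has at most $R$ positive components. Sum the last estimate over the current and all later cycles, and compare the sum with $\int_0^Gg^{-1/2}dg$. This gives $|z-x|^2\le8KG/\mu$. Also $G\le\lambda\sum_{j\notin S}z_j$ by (2). Consequently

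$$G=2G-G\le\sum_{j\notin S}\Bigl(2\lambda z_j-\frac{\mu z_j^2}{8K}\Bigr).$$

Apply the Lemma with $a_j=2z_j$, and with $\mu/(16K)$ in place of $\mu$. It gives at most $64K^2$ cycles. ∎

## THE PARAMETRIC ALGORITHM:

Given a direction $p$, let $x(t)$ minimize $Q(x)+t\,p^Tx$ under the constraints, and let $y(t)$ be the corresponding reduced gradient. The path $x(t)$ is continuous and piecewise linear. The parametric algorithm follows it, pivoting at its corners.

In the portfolio problem, $-p$ is the vector of expected returns. Markowitz follows the path downward from $t=\infty$, and Wolfe's long form follows it upward from $t=0$. In the nonnegative problem one takes $p>0$, so that $x(t)=0$ for large $t$, and descends to $t=0$. This is also the path of Lemke (1965), and the usual choice is $p=e$.

**Definition.** The support of $x(t)$ is *strict* if $x_j(t)+y_j(t)>0$ for all $j$.

In the two problems just named, a strict support is the only optimal basic set at that value of $t$. The parametric algorithm must therefore visit it. It also survives small perturbations of the data.

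Our first example is a rescaled and symmetrized form of Murty's (1978) triangular matrix. After rescaling, the entries above the diagonal are too weak to disturb the doubling produced by those below it.

THEOREM 3: *Let $0<\delta\le\frac1{10}$, and put*

$$(8)\qquad C_{ii}=1,\qquad C_{ij}=2\delta^{|i-j|}\quad(i\ne j),\qquad p_i=\delta^{i-1}.$$

*Then $|C-I|\le5\delta$. For a suitable $c$, each of the $2^n$ sets of indices is a strict support on the path of the nonnegative problem, at some $t\in[1,5]$.*

PROOF: The row sums of $C-I$ are at most $4\delta/(1-\delta)$, which gives the norm bound. Put

$$\alpha_i=(\delta/4)^{i-1},\qquad c_1=-3,\qquad c_{i+1}=\delta c_i-2\alpha_{i+1}.$$

Let $h=x(t)-y(t)$, so that $x_i=(h_i)_+$. Let $F_i=2\sum_{j>i}\delta^{j-i}x_j$. Then

$$h_i+F_i=-c_i-tp_i-2\sum_{j<i}\delta^{i-j}x_j .$$

Subtract $\delta$ times this equation from the next one, and use $h_i-2x_i=-|h_i|$. In terms of $H_i=h_i/\alpha_i$ and $\varphi_i=F_i/\alpha_i\ge0$, the result is

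$$(9)\qquad H_1=3-t-\varphi_1,\qquad H_{i+1}=2-4|H_i|+4\varphi_i-\varphi_{i+1}.$$

Let $X=\max_{i\ge2}x_i/\alpha_i$, with $X=0$ if $n=1$. By the definition of $F_i$,

$$\varphi_i\le2X\sum_{l\ge1}(\delta^2/4)^l\le X/100.$$

By (9), $X\le2+4\max_i\varphi_i$. Hence $X<3$ and $\varphi_i<0.03$. For every $t$ we conclude that

$$(10)\qquad \bigl|H_{i+1}-(2-4|H_i|)\bigr|\le\tfrac18 .$$

Say that a continuous function *crosses* on an interval if it takes there a value at least $1$ and a value at most $-1$. By (9), $H_1$ crosses on $[1,5]$.

Suppose $H_i$ crosses on an interval, and choose a sign $\sigma$. There is a closed subinterval on which $\sigma H_i$ has range exactly $[\frac18,1]$. On it, $H_i$ has the strict sign $\sigma$, and by (10) $H_{i+1}$ crosses. By induction, every pattern of strict signs of $h$ occurs. ∎

**Changing the Direction.** Theorem 3 uses a special $p$. Extra variables remove this restriction. Let $Q^0(x)$, with matrix $C^0$, be an objective in $d$ variables, and let $p^0$ be its direction. Let $(p',p'')>0$ be a prescribed direction for an enlarged vector $(x,w)$. Put

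$$(11)\qquad B=\frac{p''(p'-p^0)^T}{|p''|^2},\qquad \bar w=w+Bx,\qquad Q(x,w)=Q^0(x)+\tfrac12|\bar w|^2-Me^T\bar w .$$

Then $p'^Tx+p''^Tw=p^{0T}x+p''^T\bar w$. Apart from the condition $w\ge0$, the parametric problem separates in $x$ and $\bar w$. Its solution is the original path $x(t)$ together with $\bar w=Me-tp''$.

On any bounded range of $t$, we have $w>0$ once $M$ is large. The original path and its reduced gradients are then reproduced exactly. The new matrix does not depend on $M$, and

$$(12)\qquad |C-I|\le|C^0-I|+|B|+|B|^2 .$$

THEOREM 4: *Let $0<\varepsilon\le\frac12$ and $d=\lfloor\varepsilon^2n/10\rfloor$.*

*(a) For every $p>0$ there is a nonnegative problem in $n$ variables, with $|C-I|\le\varepsilon$, whose path has at least $2^d$ strict supports.*

*(b) There is a portfolio problem in $n$ variables, with $c=0$ and $|C-I|\le\varepsilon$, whose path has at least $2^d$ strict supports for suitable expected returns.*

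*(c) If $p=e$ and $|C-I|\le\varepsilon$, the path of any nonnegative problem has at most*

$$(n+1)\sum_{j\le8\varepsilon^2n}\binom nj\le(n+1)\,2^{O(\varepsilon^2n\log(1/\varepsilon))}$$

*different supports.*

PROOF: In (a) and (b) we may assume $d\ge1$. Take the example of Theorem 3 in $d$ variables, with $\delta=\varepsilon/10$. Multiply its linear term and its direction by a small $\gamma>0$, which multiplies its path by $\gamma$. Call the resulting data $C^0,c^0,p^0$.

*Part (a).* Let $p'$ consist of the $d$ smallest components of $p$, and choose $\gamma$ so that $p^0\le p'$. In (11),

$$|B|^2\le|p'|^2/|p''|^2\le d/(n-d)\le\varepsilon^2/9 .$$

By (12), $|C-I|\le\varepsilon/2+\varepsilon/3+\varepsilon^2/9\le8\varepsilon/9$. For large $M$, all $2^d$ strict supports appear, each together with all of $w$.

*Part (b).* Let $B$ be the $(n-d)\times d$ matrix with every entry $1/(n-d)$. Again $|B|^2=d/(n-d)$. Put $\bar w=w+Bx$, take the direction $(p^0,0)$, and let

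$$Q(x,w)=\tfrac12x^TC^0x+\tfrac12|\bar w|^2+(c^{0T}x)(e^Tx+e^Tw).$$

This is a quadratic form, and its matrix is within $8\varepsilon/9+O(\gamma)$ of $I$.

The budget equation reads $e^T\bar w=1$, and under it the last term of $Q$ equals $c^{0T}x$. Apart from the condition $w\ge0$, the problem separates. Its solution is the original path $x(t)$ together with $\bar w=e/(n-d)$. Then $w=(1-e^Tx)e/(n-d)$, which is positive for $1\le t\le5$ when $\gamma$ is small.

*Part (c).* Put $E=C-I$. Then $h=x-y=-c-te-Ex$ and $x=h_+$. When $t$ decreases by $\tau>0$, the changes satisfy

$$\Delta h=\tau e-E\,\Delta x,\qquad |\Delta x|\le|\Delta h|.$$

Hence $|\Delta h|\le2\tau\sqrt n$ and $|E\,\Delta x|\le2\varepsilon\tau\sqrt n$.

An index in the earlier support but not the later one has $\Delta h_j<0$, and so $(E\,\Delta x)_j>\tau$. There are at most $4\varepsilon^2n$ such indices. Two supports of equal size therefore differ in at most $8\varepsilon^2n$ places. Summing over the $n+1$ possible sizes gives the bound. ∎

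On every problem in Theorem 4 we have $\kappa\le3$. The direct algorithm finds any one point of the path in at most $24n+1$ cycles.

Part (a) extends to the lasso, in which $x$ is unrestricted and the penalty is $t\sum|x_j|$. Take $p=e$, and replace $c$ by $c-Te$ with $T$ large. For $1\le t\le5$, the gradient of the new $Q$ at $x(t)$ is $y(t)-(t+T)e$. Its components are at most $t+T$ in absolute value, and equal $-(t+T)$ on the support. So $x(t)$ is the lasso solution for the penalty $t+T$. Thus a nearly orthonormal design can have an exponentially long lasso path.

## THE REVERSE SEPARATION:

The sharpness example after Theorem 1 uses about $\kappa k$ variables. We now show that the factor $\kappa$ is still needed, up to logarithms, when $\kappa$ is exponential in $n$.

We use a penalty form of the Klee-Minty cube, in the version with unit steps due to Kitahara and Mizuno (2011). The idea of making a least squares method imitate the simplex method is that of Disser and Mosis (2026). Here we must also control the condition number, the start at the origin, and the parametric path.

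THEOREM 5: *For every $d\ge2$ there is a nonnegative problem in $2d+1$ variables, with $\kappa=O(d^{10}2^d)$, on which the direct algorithm takes at least $2^{d-1}$ cycles from the origin, while the parametric algorithm with $p=e$ takes $d+1$ pivots.*

PROOF: We first use $2d$ variables, a pair $u_i^+,u_i^-\ge0$ at each *level* $i=1,\dots,d$. Put $z_0=0$ and

$$a_i=u_i^++u_i^-,\qquad z_i=u_i^+-u_i^-,\qquad r_i=2^{i-1}+z_{i-1}-a_i .$$

With $N=5d$, $\eta=1/(20d^2)$ and $\nu=\eta/(2d\,2^d)$, let

$$(13)\qquad Q^0=\frac N2\sum r_i^2+\frac\nu2\sum z_i^2+z_d .$$

Write $\pi_i=Nr_i$ and $\pi_{d+1}=1$. The derivative of $Q^0$ with respect to $u_i^\sigma$ is

$$(14)\qquad g_i^\sigma=-\pi_i+\sigma(\pi_{i+1}+\nu z_i).$$

The variables of the program are $x_i^\sigma=u_i^\sigma/\omega_i^\sigma$. The weights are $\omega_i^\sigma=2-i/d$, except that $\omega_d^-=\eta$. Thus $y_i^\sigma=\omega_i^\sigma g_i^\sigma$.

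*The condition number.* The Hessian form of (13) is $N\sum(z_{i-1}-a_i)^2+\nu|z|^2$. It lies between $\nu/3$ and $3N$ times $|a|^2+|z|^2=2|u|^2$. In the variables $x$, its eigenvalues therefore lie in $[\frac23\nu\eta^2,\,24N]$. This interval contains $1$, and the ratio of its ends is $O(d^82^d)$.

*Two estimates.* From $|z_i|\le a_i$ we obtain by induction

$$(15)\qquad |z_i|\le2^i-1+\sum_{j\le i}|r_j|,\qquad a_i\ge1-\sum_{j\le i}|r_j| .$$

If $z_l=0$ for some $l<i$, both sums may be restricted to $j>l$.

Throughout the algorithm $Q^0\le Q^0(0)<N4^d/6$, so

$$\tfrac12N|r|^2\le\tfrac16N4^d+2^d+\sqrt d\,|r| .$$

This forces $|r|<2^d$. By (15), $|z_i|\le2d\,2^d$. Hence $\nu|z_i|\le\eta$ at all times.

*Codes.* Call a basic set a *code* if it contains exactly one variable $u_i^{\sigma_i}$ at each level. Put $\tau_i=\sigma_i\sigma_{i+1}\cdots\sigma_d$. At a code, (14) gives

$$(16)\qquad |\pi_i-\tau_i|\le d\eta,\qquad g_i^{-\sigma_i}=-2\pi_i .$$

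So the nonbasic variable at level $i$ is eligible to enter exactly when $\tau_i=1$.

We claim that, if it enters, the cycle only exchanges the two variables of level $i$. Consider any moment up to and including the first deletion at another level. The equations $g_j^{\sigma_j}=0$ still hold for $j\ne i$. Hence $\beta=\sigma_i(\pi_{i+1}+\nu z_i)$ is within $d\eta$ of $1$.

The entering derivative is $-\pi_i-\beta$. By (3) and (16), it stays in $[-3,0]$. Thus $|\pi_i|\le3$, and $|\pi_j|\le4$ for all $j$. By (15), every $a_j$ is at least $1-4d/N>0$. No deletion can therefore occur at another level.

While $u_i^{\sigma_i}$ remains basic, we have $\pi_i=\beta$, and the entering derivative is $-2\beta<0$. So that variable must drop before the cycle ends. This proves the claim.

*Reaching a code.* If $u_d^-=0$, then $Q^0\ge0$. On the other hand, the point with $r=0$ that uses only $u_1^+,\dots,u_{d-1}^+,u_d^-$ has

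$$Q^0\le\tfrac12\nu d\,4^d-(2^d-1)<0 .$$

So the algorithm selects $u_d^-$ at some time. Consider the first such time.

We have $\eta g_d^-\le g_d^+=g_d^-+2(1+\nu z_d)$, whence $-3\le g_d^-<0$. It follows that $|\pi_d|\le3$. Every other derivative is at least $-3\eta$, because the other weights are at least $1$.

Let $l<d$ be the highest level with no basic variable, or $l=0$ if there is none. Then $z_l=0$, and (14) gives $|\pi_j|\le4$ for $l<j\le d$. By (15), $a_d>0$. Thus $u_d^+$ is basic, and $\pi_d\ge1-\eta$.

For $i<d$, the two inequalities $g_i^\pm\ge-3\eta$ give $\pi_i\le-|\pi_{i+1}|+4\eta$. Hence $\pi_i<-\frac12$ for all $i<d$. By (14), the only variable that can be basic at level $d-1$ is $u_{d-1}^-$, and at a lower level $i$ it is $u_i^+$.

In particular $z_{i-1}\ge0$ for $i<d$. A level $i<d$ with no basic variable would then have $r_i>0$, contrary to $\pi_i<0$. The basic set is therefore a code, and by (16) it has $\tau=(-1,\dots,-1,+1)$.

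*Counting.* An exchange at level $i$ reverses $\tau_1,\dots,\tau_i$. After $u_d^-$ enters, $\tau=(+1,\dots,+1,-1)$.

From then on the algorithm selects the lowest level with $\tau_i=1$. Indeed, the weights at different levels below $d$ differ by at least $1/d$ and are at most $2$, while $1/d>4d\eta$. The errors in (16) cannot change their order.

So each exchange, beginning with the entry of $u_d^-$, subtracts one from the binary number $\sum_{\tau_i=1}2^{i-1}$. This number starts at $2^{d-1}$, and the algorithm stops when it reaches zero. The final basic set is $J=\{u_1^+,\dots,u_{d-1}^+,u_d^-\}$, and $y_j>0$ outside $J$.

*The parametric path.* By (13), the principal submatrix on $J$ has no positive entry off the diagonal. Since it is positive definite, each of its principal submatrices has a nonnegative inverse. Put $p^0=e$ on $J$. In the problem restricted to $J$, all basic variables then increase as $t$ decreases, and the path takes $d$ pivots.

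This restricted path is Lipschitz in $t$, and $y_j>0$ outside $J$ at $t=0$. If the other components of $p^0$ are large enough, those $y_j$ stay positive for all $t\ge0$. The restricted path is then the path of $Q^0$. Rescale so that $0<p^0<e$.

Finally apply (11), with one extra variable $w$ and the prescribed direction $e$. Thus $B=(e-p^0)^T$. The map $(x,w)\mapsto(x,\bar w)$ and its inverse have norm at most $1+\sqrt{2d}$, so $\kappa=O(d^{10}2^d)$.

Let $c^0$ be the linear term of $Q^0$. At the origin, the derivative of $Q$ in $w$ is $-M$, and the other derivatives are $c_j^0+Mp_j^0-M$. For large $M$, both algorithms therefore introduce $w$ first. While $w$ is basic, each behaves on $x$ exactly as it does for $Q^0$. Their values of $x$ lie in a bounded set independent of $M$, so $w$ never drops when $M$ is large. ∎

COROLLARY: *Let $2\le\kappa\le2^{n/3}$. Among nonnegative problems with $n$ variables and condition number at most $\kappa$, the greatest number of cycles taken by the direct algorithm from the origin lies between $\Omega(n\kappa/\log^{11}\kappa)$ and $4n\kappa$. The lower bound is attained on problems for which the parametric algorithm with $p=e$ takes at most $n$ pivots.*

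PROOF: The upper bound is Theorem 1. For bounded $\kappa$, take $C=I$ and $c<0$. Otherwise choose the greatest $d$ for which the bound on the condition number in Theorem 5 is at most $\kappa$. Then $d\le\log_2\kappa$ and $2^d=\Omega(\kappa/\log^{10}\kappa)$.

Take $\lfloor n/(2d+1)\rfloor$ independent copies of that example. Give each remaining variable the objective $\frac12x_j^2+x_j$. Each algorithm interleaves its runs on the copies, so the counts add. ∎

## CONCLUSION:

For strictly convex nonnegative problems, Dantzig's expectation now has a precise form. Any method that starts at the origin and introduces one variable per pivot needs at least $k$ pivots, and his needs at most $8\kappa k$. On no such problem does it lose to the parametric method by more than a factor $8\kappa$. It can lose by that factor up to logarithms. For every fixed $\kappa>1$, it can win by a factor exponential in $n$.

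With general equations there is no bound polynomial in $n$ and $\kappa$. When $C$ is a sufficiently small multiple of the identity, the direct algorithm repeats the steps of the simplex method on a Klee-Minty cube. Theorem 1 shows that all but $4Lk/\mu$ cycles are short, so it is these simplex-like cycles that can be numerous.

The lower bounds for the parametric method concern exact path following with a direction fixed in advance or given with the problem. They do not cover Wolfe's short form, random directions, or randomly perturbed data. For the last of these, Li and Singer (2018) give a polynomial bound for the lasso.
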